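# How Much Does Recursive Bisection Lose on a Convex Domain?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simon and Teng showed that recursive bisection can be far from optimal, even on well-shaped meshes. We ask what it loses when the domain is convex. A convex body in $\mathbb R^d$ is to be divided into $p$ parts of exactly equal volume, where $p$ is a power of 2, and the cost is the area of the interfaces. We show that, up to universal constants, the worst-case approximation ratio of recursive optimal bisection is $\log p$ for $p\le d$, is $\sqrt{\log p\,\log(2d/\log p)}$ for $d\le p\le 2^d$, and is $\sqrt d$ for $p\ge 2^d$. The proof gives two further results. First, we find the order of the least possible cost of a $p$-way partition of an isotropic convex body. Secondly, we bound the ratio on finite difference meshes of a convex body, as the mesh size tends to zero, independently of the body and of $p$. The sharp bounds for $p<2^d$ use two inequalities for log-concave measures from 2026 preprints, one of which is the Kannan–Lovász–Simonovits inequality. The bound $O(\sqrt d)$, valid for every power $p$ of 2, uses neither.

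**Keywords:** Approximation ratio, convex bodies, isoperimetry, load balancing, mesh partitioning, recursive bisection, stochastic localization.

## 1 Introduction

To solve a differential equation on $p$ processors, one divides the domain into $p$ parts. On a fine uniform mesh, the work of a processor is proportional to the volume of its part, and communication is governed by the area of the interfaces. One therefore wants parts of equal volume with the least interface area. Recursive bisection looks for them by halving the domain as cheaply as possible and repeating on both halves.

Simon and Teng [29] showed that on graphs the approximation ratio of this method can grow polynomially with the number $n$ of vertices. They also proved two positive results. If parts of size $2n/p$ are allowed, a variant has ratio $O(\log p)$. On well-shaped meshes the method has cost $O(p^{1/d}n^{1-1/d})$, which is within a constant factor whenever the optimum has that order. The constant depends on $d$, and the optimum for a thin domain can be much smaller.

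Later work has similar restrictions. Kiwi, Spielman and Teng [18] bound the boundary of each part in absolute terms. The polynomial-time ratios $O(\sqrt{\log n\log p})$ of [24] and $O(\log n)$ of [12] need imbalance. With exact balance, no finite ratio is possible in polynomial time unless P = NP [2], and the problem stays hard to approximate on grids without holes [11].

In this paper we keep exact balance and assume that the domain is convex. The pieces produced by optimal bisection need not be convex, and neither need the parts of the competing partition. We show that, for $p$ a power of 2, the worst-case ratio over convex bodies in $\mathbb R^d$ is of order

$$
\begin{cases}
\log p, & 2\le p\le d,\\
\sqrt{\log p\,\log(2d/\log p)}, & d\le p\le 2^d,\\
\sqrt d, & p\ge 2^d.
\end{cases}
$$

Thus the losses of successive levels can add up for about $\log d$ levels, then accumulate more slowly, and stop accumulating after about $d$ levels.

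The main step is a lower bound on the cost of every $p$-way partition of a convex body. For $p=2$ it is the Kannan–Lovász–Simonovits (KLS) inequality [16], recently proved in [4, 6] and by Song and Zhang, which we use as an input. For an isotropic body, that inequality gives a constant lower bound for every $p$, whereas we obtain the sharp growth in $p$. This growth cannot be found by treating each part separately: an isotropic simplex has corners of measure $1/p$ and boundary $O(1/p)$ for all $p\le2^d$. The closest results on partitions that we know concern particular spaces. They are the Gaussian multi-bubble theorem of Milman and Neeman [28], and the periodic foams of Kindler, O'Donnell, Rao and Wigderson [17], which beat cubes by a factor of order $\sqrt d$.

Section 2 gives the definitions and the results that we quote. Sections 3 and 4 construct the bad examples. Section 5 bounds the cost of recursive bisection. Section 6 proves an information inequality, from which Section 7 derives the lower bound on all partitions and the main theorem. Section 8 treats meshes.

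## 2 Definitions

The letters $c,C$ denote positive universal constants that may change from line to line, and $\log$ is to base 2. Throughout,

$$
p=2^k\ge2,\qquad m=\min(d,k),\qquad \rho=\rho(d,p)=\min\Big\{k,\sqrt{m\ln(ed/m)}\Big\}.
$$

Then $m\le\rho^2\le d$, and $\rho$ has the order displayed in the introduction.

Let $K\subset\mathbb R^d$ be a convex body with uniform probability measure $\mu$. All subsets are taken to have finite perimeter [27]. We write $\operatorname{per}(S)$ for the area of the reduced boundary of $S$ in the interior of $K$, divided by $\operatorname{vol}K$. The *cost* of a division of $K$ into sets $S_l$ is $\frac12\sum_l\operatorname{per}(S_l)$. A *$p$-way partition* is a division into $p$ sets of measure $1/p$, and $\mathrm{OPT}(K,p)$ is the least cost of one.

Merging sets does not increase the cost. The cost of *cutting* a piece $S$ into $S\cap A$ and $S\setminus A$ is the resulting increase in cost. It equals the normalized area of the part of the boundary of $A$ where $S$ has density one [27, Theorem 16.3]. A *bisection* cuts a piece into two of equal volume. Optimal bisections exist by compactness.

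**Algorithm** (*Recursive Bisection*)
**Input:** a convex body $K$ and $p=2^k$.
**Output:** a $p$-way partition of $K$.

1. The only piece at level 0 is $K$.
2. For $i=0,\dots,k-1$, optimally bisect each piece at level $i$ to obtain level $i+1$.
3. Return the pieces at level $k$.

Let $\mathrm{RB}(K,p)$ be the cost of the output, with ties broken in the worst way.

If a positive definite map $\Lambda$ is applied to both $K$ and $S$, then

$$
\operatorname{per}(\Lambda S)=\frac1{\operatorname{vol}K}\int|\Lambda^{-1}\mathbf n|, \tag{1}
$$

where the integral is over the interior boundary of $S$ and $\mathbf n$ is its unit normal. So stretching never increases a cost.

A measure or body is *isotropic* if it is centered and has covariance $I$. Marginals of log-concave measures are log-concave. We quote four results.

- **Slicing** ([19]; see also [20]). A log-concave probability density on $\mathbb R^j$ with covariance $\Sigma$ is at most $C^j/\sqrt{\det\Sigma}$.
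- **KLS inequality** [4, 6]. A log-concave probability measure with covariance at most $\sigma^2I$ satisfies $\operatorname{Var}f\le C\sigma^2\mathbb E|\nabla f|^2$ and $\mathbb E|f-\operatorname{med}f|\le C\sigma\,\mathbb E|\nabla f|$. The two forms are equivalent [20].
- **Third moments** ([5, 26]; see also [9]). If $X$ is isotropic and log-concave, then $\sum_{j,l}(\mathbb EX_iX_jX_l)^2\le8$ for every $i$.
- **Gaussian isoperimetry** [3]. Let the probability measure $\nu$ have density proportional to $e^{-t|x-x_0|^2/2}$ on $K$. If $\nu(S)=u\le0.9$, then the interior boundary of $S$ has $\nu$-weighted area at least $c\,u\sqrt{t\ln(1/u)}$.

We also use that the unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$.

## 3 Boxes

A lower bound on the ratio requires knowing exactly which cuts the algorithm makes. The following lemma covers both of our examples. Its proof adapts the tensorization argument of Bobkov and Houdré [7].

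**Lemma 3.1** *There is a constant $0<c_0\le1/4$ with the following property. Let $Q$ be a box with a unique longest side, of length $\ell$. Let $W$ be a convex body, possibly of dimension zero, with covariance at most $(c_0\ell)^2I$. Then the only optimal bisection of $Q\times W$ halves the longest side of $Q$, at cost $1/\ell$.*

**Proof:** Take $\ell=1$. Choose $c_0$ so that $\mathbb E|\nabla f|\ge16\,\mathbb E|f-\operatorname{med}f|$ on every convex body with covariance at most $(2c_0)^2I$. We first show that every bisection costs at least 1, assuming only this weaker bound on $W$ and that all sides of $Q$ are at most 1.

Hadwiger's inequality [15] says that $\operatorname{per}(A)\ge4\mu(A)(1-\mu(A))$ in the unit cube. By (1) it holds in $Q$. For smooth $F:Q\to[0,1]$ and independent uniform points $x,x'$, the coarea formula then gives

$$
\mathbb E|\nabla F|\ge2\,\mathbb E|F(x)-F(x')|\ge4\operatorname{Var}F.
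$$

Now let $F:Q\times W\to[0,1]$ be smooth and put $z(y)=\mathbb E_xF(x,y)-\frac12$. Then $4\operatorname{Var}_xF=1-4z^2-4\mathbb E_xF(1-F)$. Since $(1-4z^2)^2+4z^2\le1$,

$$
|\nabla F|\ge(1-4z^2)|\nabla_xF|+2|z|\,|\nabla_yF|.
$$

Taking expectations,

$$
\mathbb E|\nabla F|\ge\mathbb E(1-4z^2)^2-4\,\mathbb EF(1-F)+\mathbb E\big|\nabla(z|z|)\big|.
$$

For all real $z_0$ we have $\big|z|z|-z_0|z_0|\big|\ge(z-z_0)^2/2$, so the last term is at least $8\operatorname{Var}z$. Hence

$$
\mathbb E|\nabla F|\ge1-8(\mathbb Ez)^2-4\,\mathbb EF(1-F).
$$

Let $F$ tend in $L^1$ to the indicator of a set $S$ of measure $1/2$, with $\mathbb E|\nabla F|\to\operatorname{per}(S)$. We get $\operatorname{per}(S)\ge1$.

Suppose that equality holds. Stretch slightly all directions other than that of the longest side. The weaker assumptions still hold, so the cost cannot decrease. By (1), the normal of $S$ is almost everywhere parallel to the longest side. Thus $S$ depends on that coordinate alone, and its boundary is a single cross-section. □

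Let $Q_n$ be the box with sides $1,2^{-1/n},\dots,2^{-(n-1)/n}$. Halving its longest side gives two congruent copies of $2^{-1/n}Q_n$. So level $i$ of recursive bisection costs exactly $2^{i/n}$ on $Q_n$.

To build better partitions we use a standard random covering argument [1, 8, 23].

**Lemma 3.2** *Let $A$ be a random relatively open subset of $K$ that contains each point with the same probability $\alpha>0$, and let $\mathbb E\operatorname{per}(A)\le\beta\alpha$. Take independent copies $A_1,A_2,\dots$ and form the cells $A_i\setminus(A_1\cup\dots\cup A_{i-1})$. Almost surely finitely many cells cover $K$, and the expected cost of this division is at most $\beta$.*

**Proof:** Each point has a neighborhood that lies in $A$ with positive probability, so compactness gives the first claim. The set left uncovered before step $i$ is closed, is independent of $A_i$, and contains each point with probability $(1-\alpha)^{i-1}$. Cutting it by $A_i$ therefore has expected cost at most $(1-\alpha)^{i-1}\beta\alpha$. Sum over $i$. □

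A division into cells can be *packed* into a $p$-way partition. Fill the parts one after another, and cut a cell by a hyperplane $x_1=\text{const}$ whenever it overflows the current part. This takes at most $p-1$ cuts.

**Lemma 3.3** *We have $\mathrm{RB}(Q_d,p)\ge d(p^{1/d}-1)$ and $\mathrm{OPT}(Q_d,p)\le C\sqrt d\,p^{1/d}$. In particular, if $d\le2^{14}k$, the ratio on $Q_d$ is at least $c\sqrt d\ge c\rho$.*

**Proof:** Since $2^{1/d}-1\le1/d$, recursive bisection costs $\sum_{i<k}2^{i/d}\ge d(p^{1/d}-1)$.

Let $r$ be the radius of a ball of volume $\operatorname{vol}(Q_d)/p$. As $\operatorname{vol}Q_d\ge2^{-d}$, we have $r\ge c\sqrt d\,p^{-1/d}$. Apply Lemma 3.2 to an open ball of radius $r$ whose center is uniform in the $r$-neighborhood of $Q_d$. Here $\beta=d/r$, the ratio of the ball's area to its volume. Each cut made in packing costs at most the normalized area of a ball, which is $d/(rp)$. So $\mathrm{OPT}(Q_d,p)\le2d/r$. □

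## 4 Products of Simplices

When $d$ is much larger than $k$, we use the spare dimensions for simplices. Recursive bisection never cuts them, but their corners give a cheap partition.

**Lemma 4.1** *If $d>2^{14}k$, there is a convex body $K\subset\mathbb R^d$ with covariance at most $I$ such that $\mathrm{RB}(K,p)\ge k$ and $\mathrm{OPT}(K,p)\le Ck/\rho$.*

**Proof:** Let

$$
q=\Big\lfloor\frac d{2k}\Big\rfloor,\qquad b=\Big\lceil\frac{14k}{\log(d/k)}\Big\rceil.
$$

Then $b\le k$, $qb\le d/2$, and $(q/4)^b\ge(d/k)^{b/2}\ge p^7$. Also $\sqrt b\le Ck/\rho$. Put

$$
\Delta=\Big\{y\in\mathbb R_+^q:\sum_jy_j\le q+1\Big\},\qquad W=\Delta^b\times[0,1]^{d-k-qb},\qquad K=Q_k\times\tfrac{c_0}2W.
$$

Let $E_1,\dots,E_{q+1}$ be independent standard exponentials with average $R$, and let $E=(E_1,\dots,E_q)$. Then $y=E/R$ is uniform in $\Delta$ and independent of $R$. So $y=\mathbb E[E\mid y]$, and $\Delta$ has covariance at most $I$. The same follows for $W$ and $K$.

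During the first $k$ levels, the longest side of the box factor stays above $1/2$. By Lemma 3.1, $\mathrm{RB}(K,p)=\sum_{i<k}2^{i/k}\ge k$.

On $\Delta$ define $f_j(y)=e^{4y_j}/\sum_ie^{4y_i}$. These functions sum to 1 and satisfy $|\nabla\ln f_j|^2\le32$. Moreover,

$$
\mathbb E\sum_j\sqrt{f_j(y)}\le\mathbb E\sum_je^{-2(\max_iy_i-y_j)}\le\mathbb E\sum_je^{-2(\max_{i\le q}E_i-E_j)}=\sum_{j=1}^q\prod_{i<j}\frac i{i+2}\le2.
$$

The second step is Jensen's inequality in $R$. The third holds because the gaps between the $i$th and $(i+1)$st largest coordinates of $E$ are independent exponentials of rate $i$.

For a word $\omega\in\{1,\dots,q\}^b$, let $f_\omega$ be the function on $W$ obtained by multiplying $f_{\omega_1},\dots,f_{\omega_b}$, one on each simplex. Then

$$
\sum_\omega f_\omega=1,\qquad\mathbb Ef_\omega=q^{-b},\qquad|\nabla f_\omega|\le6\sqrt b\,f_\omega,\qquad\mathbb E\sum_\omega\sqrt{f_\omega}\le2^b.
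$$

Apply Lemma 3.2 in $W$ to $A=\{f_\omega>s\}$, with $\omega$ and $s\in(0,1)$ uniform. Here $\alpha=q^{-b}$, and the coarea formula allows $\beta=6\sqrt b$.

We check that the cells are small. Let $s_0=4^{-b}/(16p^2)$. By Markov's inequality, a cell with threshold $s\ge s_0$ has measure at most $q^{-b}/s_0\le1/p$. A point $y$ falls in a cell with threshold below $s_0$ with probability $\sum_\omega\min(f_\omega(y),s_0)$. The expected total measure of those cells is thus at most $2^b\sqrt{s_0}=1/(4p)$. So, with probability at least $1/4$, every cell has measure at most $1/p$ and the cost is at most $12\sqrt b$.

Scale these cells by $c_0/2$, multiply them by $Q_k$, and pack them. The first side of $Q_k$ has length 1, so each cut costs at most $1/p$. Hence $\mathrm{OPT}(K,p)\le24\sqrt b/c_0+1$. □

## 5 The Cost of Recursive Bisection

Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of the covariance of $K$. Define $\tau_i\ge1/\sigma_1$ and $\Psi=\Psi(K,p)$ by

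$$
\prod_{j=1}^d\max(1,\tau_i\sigma_j)=2^i,\qquad\Psi=\sum_{j=1}^d\Big(\tau_k-\frac1{\sigma_j}\Big)_+.
$$

Apart from rounding, $\Psi$ is the cost of cutting a box with sides $\sigma_j$ into $p$ cells by a grid of spacing $1/\tau_k$. We show that recursive bisection costs $O(\Psi)$. Since the shapes of the pieces are unknown, the argument uses only their volumes.

**Lemma 5.1** *If a random vector $U\in\mathbb R^j$ has density at most $M^j$, then for some unit vector $\theta$ the density $g_\theta$ of $\langle U,\theta\rangle$ satisfies $\int g_\theta^2\le4M$.*

**Proof:** The case $j=1$ is clear. For $j\ge2$, let $U'$ be an independent copy of $U$ and let $a=M\sqrt{2\pi e/j}$. Then $\mathbb P(|U-U'|\le r)\le(ar)^j$, so $\mathbb E|U-U'|^{-1}\le2a$. For a standard Gaussian vector $Z$, Plancherel's formula gives

$$
\mathbb E\int g_Z^2=\frac1{2\pi}\int\mathbb Ee^{-s^2|U-U'|^2/2}\,ds\le\frac{2a}{\sqrt{2\pi}}.
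$$

Finally, $\int g_Z^2=|Z|^{-1}\int g_{Z/|Z|}^2$, the two factors are independent, and $\mathbb E|Z|^{-1}\ge j^{-1/2}$. □

**Theorem 5.2** *For every convex body, $\mathrm{RB}(K,p)\le C\Psi(K,p)$.*

**Proof:** Let $j(\tau)$ be the number of indices $l$ with $\tau\sigma_l\ge1$. Take any $S\subset K$ of measure $2^{-i}$, and let $j=j(\tau_i)$. Project a uniform point of $S$ onto the first $j$ principal axes of $K$. By the slicing theorem for the corresponding marginal of $\mu$, this projection has density at most

$$
2^iC^j/(\sigma_1\cdots\sigma_j)=(C\tau_i)^j.
$$

By Lemma 5.1, the marginal density $g$ of $S$ in some direction satisfies $\int g^2\le C\tau_i$.

The slab between the quantiles $u$ and $u+\frac12$ of $g$ bisects $S$. For $u$ uniform in $(0,\frac12)$, its expected cost is $2\mu(S)\int g^2$. So level $i$ costs at most $C\tau_i$.

It remains to add the levels. We have $\int_{\tau_i}^{\tau_{i+1}}j(\tau)\,d\tau/\tau=\ln2$, and hence

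$$
\ln2\sum_{i<k}\tau_i\le\int_{\tau_0}^{\tau_k}j(\tau)\,d\tau=\Psi.\qquad\square
$$

## 6 Noisy Observations of a Partition

To bound the optimum from below, we will observe a random point through Gaussian noise and ask how much is learned about the part containing it. In this section $X$ is a bounded random vector in $\mathbb R^n$, $n\le d$, with a log-concave density and covariance at most $I$.

We use Eldan's stochastic localization [10, 25] in the form described in [20]. Let $\theta_s=sX+B_s$, where $B$ is an independent Brownian motion, and let $(\mathcal F_s)$ be the filtration of $\theta$. Given $\mathcal F_s$, the law of $X$ is log-concave. Its mean $a_s$ and covariance $A_s$ are smooth functions of $(s,\theta_s)$, and

$$
A_s\preceq I/s,\qquad da_s=A_s(d\theta_s-a_s\,ds). \tag{2}
$$

Let $\lambda_i$ be the eigenvalues of $A_s$, and let $\xi_{ijl}$ be the conditional centered third moments in an eigenbasis. For $f\in C^2$, the drift of $\operatorname{Tr}f(A_s)$ is [13, (2.15)]

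$$
\frac12\sum_{i,j,l}\xi_{ijl}^2\,\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}-\sum_i\lambda_i^2f'(\lambda_i), \tag{3}
$$

where the quotient means $f''(\lambda_i)$ if $\lambda_i=\lambda_j$.

The next lemma is proved by Guan's method [13, 21], run in continuous time and combined with the third moment bound. We give the proof because we need the exponent to be linear in $1/T$.

**Lemma 6.1** *For $0<T\le1$, the expected number of eigenvalues of $A_T$ that are at least 6 is at most $Cne^{-c_1/T}$, where $c_1\in(0,1)$ is universal.*

**Proof:** Suppose that $f$ is increasing and convex and that $f''$ is nondecreasing. Charge each triple in (3) to an index with the largest eigenvalue. The third moment bound gives

$$
\sum_{j,l:\ \lambda_j,\lambda_l\le\lambda_i}\xi_{ijl}^2\le8\lambda_i^3,
$$

so the drift is at most $12\sum_i\lambda_i^3f''(\lambda_i)$.

Let $\phi(x)=e^x$ for $x\le0$ and $\phi(x)=1+x+x^2/2$ for $x\ge0$. Then $\phi''$ is nondecreasing and $0<\phi''\le\phi'$. Put $\eta=12^{-4}/4$. For $0<s\le T$ define

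$$
\delta=(s/T)^{1/4},\qquad D=\eta\delta/s,\qquad x=D(\lambda-2-4\delta),\qquad f_s(\lambda)=(T/s)^{96}\phi(x).
$$

Differentiating,

$$
(s/T)^{96}\big(\partial_sf_s+12\lambda^3f_s''\big)=-\frac{96}s\phi-\frac{3x}{4s}\phi'-\frac{D^2}\eta\phi'+12\lambda^3D^2\phi''. \tag{4}
$$

We bound (4) for $0\le\lambda\le1/s$ in three cases.

1. If $\lambda\ge12$, then $x\ge D\lambda/2$ and $\phi\ge D^2\lambda^2/8$. The last term is at most $96\phi/s$, so (4) is nonpositive.
2. If $\lambda<12$ and $x\ge-D\delta$, then $-3x/(4s)\le3D^2/(4\eta)$. So (4) is at most $D^2\phi'\cdot(12^4-1/(4\eta))=0$.
3. If $\lambda<12$ and $x<-D\delta$, the last two terms have a nonpositive sum. So (4) is at most $|x|e^x/s\le e^{-D\delta/2}/s$.

Next, $\mathbb E\operatorname{Tr}f_s(A_s)\to0$ as $s\to0$. Indeed, $f_s\to0$ uniformly on $[0,3/2]$, and $f_s$ is bounded by a power of $1/s$ on $[0,1/s]$. For small $s$, the event $\|A_s\|>3/2$ requires $|\theta_s|$ to exceed a fixed positive number, and its probability decays faster than every power of $s$.

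Now apply Itô's formula, note that $D\delta=\eta/\sqrt{sT}$, and substitute $u=\sqrt{T/s}$:

$$
\mathbb E\operatorname{Tr}f_T(A_T)\le n\int_0^T(T/s)^{96}e^{-D\delta/2}\,\frac{ds}s=2n\int_1^\infty u^{191}e^{-\eta u/(2T)}\,du\le Cne^{-\eta/(4T)}.
$$

The lemma follows because $f_T>0$ everywhere and $f_T\ge1$ on $[6,\infty)$. □

We write $\mathrm I(\cdot\,;\cdot)$ for mutual information in nats.

**Lemma 6.2** *Let $L$ be uniform on $\{1,\dots,p\}$, with any joint distribution with $X$. Let $Z$ be a standard Gaussian vector independent of $(X,L)$. Then for all $t>0$,*

$$
\mathrm I(L;\sqrt t\,X+Z)\le Ct\rho^2.
$$

**Proof:** The information is at most $\mathrm I(X;\sqrt tX+Z)\le td/2$, which settles the case $k\ge d$. For $k<d$ we prove the bounds $Ctk^2$ and $Ctk\ln(ed/k)$ separately.

*The first bound.* We use the heat flow argument for strong data processing (see [22]). The bound $p$ on the densities will replace a logarithmic Sobolev inequality for $X$.

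Fix a label $l$, and let $g(y)=p\,\mathbb P(L=l\mid X+\sqrt sZ=y)\in(0,p]$. Put $H(s)=\mathbb E\,g\ln g$ and $J(s)=\mathbb E|\nabla g|^2/g$, both evaluated at $X+\sqrt sZ$. Then $H\le k$, and de Bruijn's identity gives $H'=-J/2$.

Let $G(x)=\mathbb Eg(x+\sqrt sZ)$, so that $0<G\le p$ and $\mathbb EG(X)=1$. The Gaussian logarithmic Sobolev inequality, applied given $X$, yields

$$
H\le sJ/2+\mathbb E\,G\ln G.
$$

For $0\le x\le p$ we have $x\ln x-x+1\le9k(\sqrt x-1)^2$. To see this, bound the left side by $(x-1)^2$ when $x\le4$ and by $kx$ otherwise. By the KLS and Cauchy–Schwarz inequalities,

$$
\mathbb E\,G\ln G\le9k\,\mathbb E(\sqrt G-1)^2\le18k\operatorname{Var}\sqrt G\le Ck\,\mathbb E\frac{|\nabla G|^2}G\le CkJ.
$$

Hence $H\le-(s+Ck)H'$. So $(s+Ck)H(s)$ is nonincreasing, and $H(s)\le Ck^2/s$. Take $s=1/t$ and average over $l$.

*The second bound.* Take $B$ independent of $(X,L)$. Let $\mathcal G_s$ be generated by $\mathcal F_s$ and $L$, and put $v_s=\mathbb E[X\mid\mathcal G_s]-a_s$. Write $\|v\|^2=\mathbb E|v|^2$. The I–MMSE identity [14] states that $\mathrm I(X;\theta_t)=\frac12\int_0^t\|X-a_s\|^2ds$. Subtracting its version conditioned on $L$ gives

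$$
\mathrm I(L;\theta_t)=\frac12\int_0^t\|v_s\|^2\,ds,\qquad\text{so}\qquad\int_0^\infty\|v_s\|^2\,ds\le2k. \tag{5}
$$

Let $T=c_1/(2\ln(ed/k))$. Since $\mathbb E[v_rv_r^{\mathsf T}\mid\mathcal F_r]\preceq A_r$, Lemma 6.1 gives, for $r\le T$,

$$
\|A_rv_r\|^2\le36\|v_r\|^2+\mathbb E\sum_{\lambda_i\ge6}\lambda_i^3\le36\|v_r\|^2+Cdr^{-3}e^{-c_1/r}\le36\|v_r\|^2+Ck.
$$

By (5) and Cauchy–Schwarz, $\int_0^T\|A_rv_r\|\,dr\le C\sqrt k$.

Both $a_s+v_s$ and $\theta_s-\int_0^s(a_r+v_r)\,dr$ are $\mathcal G$-martingales. By (2), so is $v_s+\int_0^sA_rv_r\,dr$. By (5), some $u\in[T/2,T]$ has $\|v_u\|^2\le4k/T$. Therefore, for $s\le T/2$,

$$
\|v_s\|\le\|v_u\|+\int_s^u\|A_rv_r\|\,dr\le C\sqrt{k/T}.
$$

Now (5) gives $\mathrm I(L;\theta_t)\le Ckt/T$ for $t\le T/2$. For larger $t$ the same bound follows from $\mathrm I(L;\theta_t)\le k$. □

## 7 The Cost of an Optimal Partition

**Theorem 7.1** *For every convex body $K\subset\mathbb R^d$, $\mathrm{OPT}(K,p)\ge c\,\Psi(K,p)/\rho$.*

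**Proof:** We choose a noise level at which about $\Psi$ nats of uncertainty remain about the part containing a random point. Then we apply Gaussian isoperimetry to its conditional law. For a single set, this last step is the one used in [10, 25].

Costs and $\Psi$ scale in the same way, so assume $\tau_k=1$. Center $K$ and use its principal axes as coordinates. Now $\prod_j\max(1,\sigma_j)=p$ and $\Psi=\sum_j(1-1/\sigma_j)_+$, which gives

$$
\tfrac12\le1-1/p\le\Psi\le\min(d,\ln p)\le\rho^2.
$$

Let $S_1,\dots,S_p$ be any $p$-way partition. Let $X$ be uniform in $K$, and define $L$ by $X\in S_L$. For a small constant $\varepsilon\le10^{-3}$, put

$$
t=\varepsilon\Psi/\rho^2\le\varepsilon,\qquad Y=\sqrt t\,X+Z,\qquad q_l(y)=\mathbb P(L=l\mid Y=y).
$$

We claim that

$$
\mathbb P\big(q_L(Y)\le e^{-\Psi/4}\big)\ge1/10. \tag{6}
$$

Call coordinate $j$ *long* if $\sigma_j>100$ and *short* otherwise. Write $Y=(Y',Y'')$ accordingly, and let $J$ be the number of long coordinates. Either group may be empty; empty products and zero-dimensional volumes equal 1.

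For the short coordinates, Lemma 6.2 and scaling give $\mathrm I(L;Y'')\le C\varepsilon\Psi$. Let $\iota$ be the value of $\ln\big(p\,\mathbb P(L=l\mid Y'')\big)$ at $l=L$. Its mean is $\mathrm I(L;Y'')$. The mean of its negative part is at most the total variation distance between the law of $(L,Y'')$ and the product of its marginals. By Pinsker's and Markov's inequalities,

$$
\mathbb P(\iota>\Psi/4)\le\frac{4\big(C\varepsilon\Psi+\sqrt{C\varepsilon\Psi}\big)}\Psi\le\frac1{20}
$$

if $\varepsilon$ is small enough.

For the long coordinates, consider the ellipsoid

$$
\mathcal E=\Big\{y':\sum_{j\text{ long}}\frac{y_j^2}{1+t\sigma_j^2}\le20J\Big\}.
$$

Then $\mathbb P(Y'\notin\mathcal E)\le1/20$, and

$$
(2\pi)^{-J/2}\operatorname{vol}\mathcal E\le\prod_{j\text{ long}}\sqrt{20e(1+t\sigma_j^2)}\le\prod_{j\text{ long}}\frac{\sigma_j}e\le pe^{-\Psi}.
$$

The last step uses $\Psi\le J+\sum_{j\text{ short}}(\ln\sigma_j)_+$.

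Given $L$ and $Y''$, the density of $Y'$ is at most $(2\pi)^{-J/2}$, because $Y'$ contains independent Gaussian noise. For each $y$, at most $e^{\Psi/4}$ labels have $q_l(y)>e^{-\Psi/4}$. Summing over these labels and integrating over $y$, we get

$$
\mathbb P\big(q_L(Y)>e^{-\Psi/4},\ \iota\le\Psi/4,\ Y'\in\mathcal E\big)\le e^{\Psi/4}\cdot\frac{e^{\Psi/4}}p\cdot pe^{-\Psi}\le e^{-1/4}<0.8.
$$

This proves (6).

Given $Y=y$, the density of $X$ is proportional to $e^{-|y-\sqrt tx|^2/2}$ on $K$, and these densities average to that of $\mu$. Apply Gaussian isoperimetry to each part with $q_l(y)\le e^{-\Psi/4}$, noting that $e^{-\Psi/4}<0.9$. Averaging over $y$ gives

$$
\sum_l\operatorname{per}(S_l)\ge c\sqrt{t\Psi}\;\mathbb P\big(q_L(Y)\le e^{-\Psi/4}\big)\ge c\,\Psi/\rho.\qquad\square
$$

Theorems 5.2 and 7.1, with Lemmas 3.3 and 4.1, answer the question in the title.

**Theorem 7.2** *For every $d\ge1$ and every power of two $p\ge2$,*

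$$
c\,\rho(d,p)\le\sup_K\frac{\mathrm{RB}(K,p)}{\mathrm{OPT}(K,p)}\le C\rho(d,p),
$$

*where $K$ ranges over the convex bodies in $\mathbb R^d$.*

The proof of Theorem 7.1 also works with $\sqrt d$ in place of $\rho$, and then needs only the first sentence of the proof of Lemma 6.2. So the bound $O(\sqrt d)$ uses neither the KLS inequality nor the third moment bound.

**Corollary 7.3** *For $p$ a power of two, the infimum of $\mathrm{OPT}(K,p)$ over isotropic convex bodies in $\mathbb R^d$ is of order $d(p^{1/d}-1)/\rho$. In the ranges $p\le d$, $d\le p\le2^d$ and $p\ge2^d$, this is respectively of order*

$$
1,\qquad\sqrt{\frac{\log p}{\log(2d/\log p)}},\qquad\sqrt d\,p^{1/d}.
$$

**Proof:** An isotropic body has $\Psi=d(p^{1/d}-1)$, so Theorem 7.1 gives the lower bound. The bodies of Lemmas 3.3 and 4.1 have partitions of the stated cost and covariance at most $I$. By (1), stretching them to isotropic position does not increase that cost. □

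Theorem 7.2 also holds for a method used in practice. *Recursive inertial bisection* halves each piece by a hyperplane orthogonal to a direction of largest variance.

**Corollary 7.4** *For $p$ a power of two, recursive inertial bisection has worst-case ratio $\Theta(\rho(d,p))$ on convex bodies in $\mathbb R^d$.*

**Proof:** A piece $S$ at level $i$ is now convex, so its cut costs at most $C\mu(S)/\sigma_1(S)$, by slicing in dimension one. Every density $g$ with variance $\sigma^2$ has $\int g^2\ge c/\sigma$, by the Chebyshev and Cauchy–Schwarz inequalities. The direction found in Theorem 5.2 therefore shows that $1/\sigma_1(S)\le C\tau_i$, and the total cost is at most $C\Psi$. On the examples of Sections 3 and 4 the two algorithms make the same cuts, because $c_0^2<1/12$. □

## 8 Finite Difference Meshes

A *stencil* is a finite symmetric set $N\subset\mathbb Z^d\setminus\{0\}$ containing the unit vectors. The mesh $G_h$ has vertex set $K\cap h\mathbb Z^d$, and $x$ is joined to $x+he$ for $e\in N$. The cost of a partition is now the number of edges cut, and the sizes of its parts may differ by at most one. Put

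$$
\|\theta\|_N=\frac12\sum_{e\in N}|\langle e,\theta\rangle|,\qquad\gamma(N)=\frac{M_++|N|}{M_-},
$$

where $M_+$ and $M_-$ are the maximum and minimum of $\|\cdot\|_N$ on the unit sphere. The standard stencil has $\gamma\le3d$. For the stencil of all nonzero lattice points in a ball, $\gamma$ tends to 1 as the radius grows.

**Theorem 8.1** *For every convex body $K$, stencil $N$, and power of two $p$,*

$$
\limsup_{h\to0}\frac{\mathrm{RB}(G_h,p)}{\mathrm{OPT}(G_h,p)}\le C\gamma(N)\,\rho(d,p).
$$

**Proof:** For a vertex set $S$, let $\tilde S$ be the union of the cubes of side $h$ centered at its points. If $S$ is a piece at level $i$, then $\tilde S$ has volume $(1+o(1))2^{-i}\operatorname{vol}K$ and lies in a $(1+o(1))$-dilate of $K$. As in Theorem 5.2, its marginal density $g$ in some direction $\theta$ has $\int g^2\le C\tau_i$.

Let $U,U'$ be independent uniform vertices of $S$. Moving each to a uniform point of its cube changes $\langle U-U',\theta\rangle$ by at most $h$ with probability at least $5/6$, by Chebyshev's inequality. The resulting difference has density at most $\int g^2$. Hence, for all $r\ge0$,

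$$
\mathbb P\big(|\langle U-U',\theta\rangle|\le r\big)\le C(r+h)\tau_i.
$$

Sort $S$ along $\theta$, and bisect it by a random cyclic interval of $\lfloor|S|/2\rfloor$ vertices. An edge is cut with probability at most twice the difference of the ranks of its ends, divided by $|S|$. So the expected cost is at most

$$
2|S|\sum_{e\in N}\mathbb P\big(|\langle U-U',\theta\rangle|\le h|\langle e,\theta\rangle|\big)\le C|S|h\tau_i(M_++|N|).
$$

Summing over pieces and levels,

$$
\limsup_{h\to0}h^{d-1}\mathrm{RB}(G_h,p)\le C(M_++|N|)\,\Psi\operatorname{vol}K.
$$

Now take optimal partitions along a sequence that realizes $\liminf h^{d-1}\mathrm{OPT}(G_h,p)$. On every open set $\Omega$ with closure in the interior of $K$, the sets $\tilde S_l$ have bounded perimeter. So a subsequence converges in $L^1$ to a $p$-way partition of $K$. For small $h$,

$$
\sum_l\sum_{e\in N}\int_\Omega\frac{|1_{\tilde S_l}(x+he)-1_{\tilde S_l}(x)|}h\,dx\le4h^{d-1}\mathrm{OPT}(G_h,p).
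$$

The difference quotients converge as distributions to the directional derivatives of the limiting indicators. Using lower semicontinuity of total variation and letting $\Omega$ increase, we get

$$
\liminf_{h\to0}h^{d-1}\mathrm{OPT}(G_h,p)\ge M_-\,\mathrm{OPT}(K,p)\operatorname{vol}K.
$$

Theorem 7.1 completes the proof. □

## 9 Final Remarks

For the standard stencil in two or three dimensions, Theorem 8.1 gives one constant that works for every convex domain and every power of two $p$, with no imbalance, once the mesh is fine enough. For this class of meshes it turns the typical-case statement of [29] into a guarantee for each instance. The required mesh size may depend on $K$ and $p$, and we have proved sharpness only for the continuous problem.

By Corollary 7.4, exact optimal bisections improve the worst-case guarantee of inertial cuts by at most a constant factor. In both of our examples, the better partition comes from covering the body with many small sets. It would be interesting to know whether a covering method of this kind can efficiently approximate the optimal partition of every convex body within a universal constant.
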